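\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Realsp}{\mathbb{R}^{+}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\Torus}{\mathbb{T}}
\newcommand{\ckt}{\mathcal{C}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\dtM}{d_{TM}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\clk}{\mathit{clk}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\title{Robust Universal Computation in Finite Asynchronous Circuits with One Modulated Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an asynchronous sequential circuit can remember when all its wires are unreliable. Circuits consist of finitely many Boolean gates and pure delay elements, and run in dense time. An adversary may invert each wire during an $\eps$-fraction of every time unit, forever. If the delays are constant, or piecewise linear in time, and bounded by an integer $D$, we show that the adversary can erase everything older than about $D/\eps$ time units. This limit disappears when a single delay may vary smoothly and periodically, by an arbitrarily small amount. For every Turing machine we construct a finite circuit that, below a constant fault rate, simulates the machine in constant time per step, with no bound on time or space. The circuit has unit delays, one varying delay, and a clock input that is as faulty as the other wires. Its output error, in the timed Manhattan distance, is at most a constant times the duration of the faults. The construction needs a specially designed and exact delay law, and signals of unbounded switching rate. With a bounded switching rate and delays that repeat with the clock, exactly the finite-state behaviors can be implemented.
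\end{abstract}

\section{Introduction}
\label{s:intro}

A timed system that runs for a long time meets an unbounded number of glitches. Henzinger~\cite{Hen08} proposed continuity as the design principle for such systems: small disturbances should have small effects. Henzinger, Otop and Samanta~\cite{HOS} made this precise for timed I/O systems as Lipschitz continuity. They showed how to check it, in the timed Manhattan distance, for asynchronous sequential circuits (ASCs), which are networks of Boolean gates and delay elements with feedback. Their procedure tells whether a given circuit is robust. It does not tell whether a task that needs memory can be carried out robustly at all. Two examples show what is at stake.

\begin{example}
\label{ex:latch}
The basic non-robust circuit of~\cite{HOS} is the loop $o(t)=i(t)\vee o(t-1)$. It is a latch: an input pulse of length $1$ sets the output forever. A glitch of length $\eps$ also circulates forever, and about $1/\eps$ well-placed glitches set the latch. No latch can be Lipschitz on all pairs of inputs, since a full pulse is meant to have a permanent effect. One would still like a latch that keeps full pulses and discards glitches, provided the glitches fill only a small part of each time unit. A natural repair is to insert majority votes over copies of $o$ with different, perhaps incommensurable, delays. We shall see that no such repair works.
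\end{example}

\begin{example}
\label{ex:saw}
A few delay elements of length $1$ can hold an arbitrary integer $k\geq0$ as the sawtooth $\theta\mapsto k\theta \bmod 1$, $\theta\in[0,1)$, rounded down to $M$ levels. Two different sawteeth disagree on a set of measure at least $1-2/M$. Thus there are infinitely many states that a small glitch cannot confuse. To use them, a circuit has to repair a damaged sawtooth as fast as new damage arrives. It has to do so with a fixed number of gates, in constant time, and without knowing $k$.
\end{example}

We study ASCs under persistent worst-case faults. An adversary who knows the circuit and its input may invert every wire, input or internal, for a total duration $\eps$ in every time unit. A circuit implements a behavior \emph{robustly} if, for some $\eps>0$, its output remains correct for most of every clock period, and its total error is at most a constant times the total duration of the faults. This is a local form of the Lipschitz robustness of~\cite{HOS}. It is also von Neumann's problem of reliable computation from unreliable parts~\cite{vN}, posed for a machine with a fixed number of parts.

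We allow the delay of an element to be a function of time. The element still passes on every edge, in order, and does no filtering or averaging. Our results are as follows.
\begin{enumerate}
\item With constant real delays, or piecewise linear ones, no circuit can keep even one bit. If the delays are bounded by an integer $D$, the adversary erases the past within $D/\eps$ time units (Theorem~\ref{t:forget}). A robust latch is impossible even if only the input is faulty (Proposition~\ref{p:latch}).
\item With unit delays, a faulty clock input, and \emph{one} suitably designed periodic delay that is arbitrarily close to a constant, every Turing machine has a robust implementation that takes constant time per step (Theorem~\ref{t:main}). The circuit and the tolerated fault rate do not depend on the time or space that the machine uses. This is the main result. It gives a single robust circuit with an undecidable reachability problem (Corollary~\ref{c:undec}).
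\item If the delays repeat with the clock and fault-free signals switch at a bounded rate, the robustly implementable behaviors are exactly the finite-state ones (Theorem~\ref{t:finite}).
\end{enumerate}
The second result is a statement about the dense-time model. It uses an exact delay law and arbitrarily fast signals. The first and third results show that neither assumption can be dropped.

The reason for the contrast is group-theoretic. Piecewise linear delays move signals by affine maps of time. These generate an amenable group, so there are sets of instants that the circuit hardly mixes with their complement, and errors can be hidden there. Curved delay laws can realize the monotone expanders of Bourgain and Yehudayoff~\cite{BY}, which leave no such sets. That suffices to protect one bit. For unbounded memory we correct the sawteeth of Example~\ref{ex:saw} by using their additivity. The main new tool is an \emph{additive sampler} (Lemma~\ref{l:sampler}). It is a finite list of ways to write $\theta$ as a signed sum of piecewise increasing functions of $\theta$, such that for most $\theta$, most entries of the list avoid any given small set of errors.

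Sections~\ref{s:prelim}--\ref{s:problem} give the background, the model and the notion of robustness. Sec.~\ref{s:linear} treats piecewise linear delays. Sec.~\ref{s:warps} develops the error correction, and Sec.~\ref{s:main} turns it into a circuit. The proofs not given in these sections are in the appendix.

\medskip
\noindent{\bf Related work.}
In the classical theory of fault tolerance, the hardware is infinite or grows with the computation. This holds for circuits~\cite{vN,Pip} and cellular automata~\cite{Gacs} under random faults, and for recent schemes against adversarial faults~\cite{ABGNV,QFT}. The reliable Turing machine of \c{C}apuni and G\'acs~\cite{CG} has one active unit, but its faults are random and occur only at the head. Wan et al.~\cite{Wan} protect a qubit using a constant number of components, including constant delay lines. When the lines are noisy, their logical error rate is small but cannot be suppressed arbitrarily. We know of no earlier finite network of Boolean components that computes universally while a constant fraction of its whole memory is corrupted in every step.

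For analog and hybrid systems with compact state spaces, tolerance of a fixed amount of noise forces finite-state behavior~\cite{Casey,MO}, and robustness makes reachability decidable~\cite{Fra,AB}. Undecidability is known to survive if the tolerance may depend on the trajectory~\cite{HR}, or if variables take unbounded values~\cite{GCB}. In our circuit the tolerance is fixed, the values are Boolean and the delays are bounded. Its state space is bounded in the timed Manhattan distance, but not compact. Circuits with arbitrary constant delays have been studied as Boolean delay equations~\cite{GM}. F\"ugger, Nowak and Schmid~\cite{FNS} proved that they cannot eliminate all short pulses. Their obstruction is continuity, and it does not exclude keeping the total length of such pulses small.

Several of our ingredients are borrowed. Restoring a bit by majority votes along an expander is the method of von Neumann and Pippenger~\cite{vN,Pip}. Correcting a homomorphism through additivity is due to Blum, Luby and Rubinfeld~\cite{BLR}. Derandomized versions of their test~\cite{BSVW,SW} use expanding Cayley graphs, whose degree, for abelian groups, must grow with the group. We need one finite list of query maps for all $k$. The correlation estimate in Lemma~\ref{l:sampler} resembles the bound of Dembo, Kagan and Shepp~\cite{DKS} for sums of independent variables. Gaining precision from a multiple of an angle is familiar from phase estimation~\cite{Kit}. Almost invariant sets for amenable actions are classical~\cite{CFW}; we construct them by Broder's min-hashing~\cite{Bro}.

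\section{Preliminaries}
\label{s:prelim}

\subsection{Signals and machines}

We write $|A|$ for the Lebesgue measure of a set of reals and $\#A$ for the cardinality of a finite set. Let $\Realsp=[0,\infty)$, $I=[0,1)$ and $\Torus=\Reals/\Ints$. The distance from $y$ to the nearest integer is $\|y\|$. A \emph{half-open} interval has the form $[a,b)$.

\medskip
\noindent{\bf Signals.}
A \emph{signal} is a function from $\Realsp$ to a finite set such that every $[0,T)$ splits into finitely many half-open intervals on which the function is constant. A \emph{track} is the restriction of a signal to $I$. The \emph{timed Manhattan distance} of two signals, or two tracks, is $\dtM(x,y)=|\{t: x(t)\neq y(t)\}|$.

\medskip
\noindent{\bf Behaviors.}
The input and output alphabets $\Sigma$ and $\Gamma$ each consist of all bit vectors of some fixed length. A \emph{behavior} is a function $F:\Sigma^*\to\Gamma$. For example, the \emph{latch} maps $u\in\{0,1\}^*$ to $1$ iff $u$ contains a $1$.

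\medskip
\noindent{\bf Stack machines.}
A \emph{stack machine} $\mach$ has a finite state set $Q$, an initial state, an output function $Q\to\Gamma$, and $s\geq0$ stacks over the symbols $1,\dots,b-1$, where $b\geq2$. We identify a stack with the integer $k$ that it spells in base $b$, the top being the least significant digit. Thus $k\bmod b$ is the top symbol, or $0$ if the stack is empty. Initially all stacks are empty. In each step the machine reads its state, one input letter and the $s$ top digits. It deterministically chooses a new state and, for each stack, one of the operations \emph{push $a$} ($k\mapsto bk+a$), \emph{pop} ($k\mapsto\lfloor k/b\rfloor$) and \emph{skip}. Its behavior $F_\mach$ maps $u$ to the output of the state reached after reading $u$.

A behavior is \emph{finite-state} if it has a machine with $s=0$. A deterministic multitape Turing machine that receives one letter per step is a stack machine, step for step: use two stacks per tape and keep the scanned symbols in the state.

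\subsection{Amenability and expansion}

We use three published results. The first is F\o lner's criterion, applied to a solvable, hence amenable, group.

\begin{theorem}[\cite{Fol}]
\label{t:folner}
Let $A$ be a finite subset of the group of increasing affine maps of $\Reals$, and let $\zeta>0$. The group has a finite nonempty subset $E$ with $\#(Ea\,\triangle\,E)\leq\zeta\cdot\#E$ for all $a\in A$.
\end{theorem}

The second is the existence of continuous monotone expanders; see also \cite[Sec.~1.3.3]{BISG}. A matrix in $\mathrm{SL}_2(\Reals)$ acts by the M\"obius map $t\mapsto(at+b)/(ct+d)$, whose derivative is $(ct+d)^{-2}$.

\begin{theorem}[Bourgain and Yehudayoff~\cite{BY}]
\label{t:BY}
There are a finite set $S\subseteq\mathrm{SL}_2(\Reals)$ and $\kappa>0$ such that every measurable $A\subseteq[0,1]$ with $|A|\leq1/2$ satisfies $\bigl|[0,1]\cap\bigcup_{g\in S}g(A)\bigr|\geq(1+\kappa)|A|$.
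\end{theorem}

The third is Cheeger's inequality. Let $\Pi$ be a Markov kernel on $I$, let $\theta$ be uniform, and let $\theta'$ be one step of $\Pi$ from $\theta$. The kernel is \emph{reversible} if $(\theta,\theta')$ and $(\theta',\theta)$ have the same law. It then acts on $L^2(I)$ as a self-adjoint operator of norm $1$.

\begin{theorem}[Lawler and Sokal~\cite{LS}]
\label{t:cheeger}
Let $\Pi$ be reversible and $h>0$. If $\Pr[\theta\in A,\theta'\notin A]\geq h|A|(1-|A|)$ for all measurable $A$, then $\langle g,\Pi g\rangle\leq(1-h^2/8)\|g\|_2^2$ for all $g\in L^2(I)$ of mean zero.
\end{theorem}

\section{A Model of Faulty Circuits}
\label{s:model}

\noindent{\bf Delay elements.}
A \emph{delay law} is a function $d:\Realsp\to\Realsp$, bounded and bounded away from $0$, such that $t\mapsto t-d(t)$ is increasing and bi-Lipschitz. A delay element with law $d$ turns a Boolean signal $z$ into $t\mapsto z(t-d(t))$, where $z$ is $0$ at negative times. The law is \emph{piecewise linear} if every bounded interval splits into finitely many intervals on which it is affine. It is \emph{$\eta$-modulated} if it is $C^\infty$ and periodic, with $|d-1|\leq\eta$ and $|d'|\leq\eta$.

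\begin{definition}[Circuit]
A \emph{circuit} is a finite set of wires. Each wire is an input, or is driven by a Boolean gate that reads some wires, or is driven by a delay element that reads one wire. Every cycle passes through a delay element. Some wires are designated as outputs.
\end{definition}

The ASCs of~\cite{HOS} are the circuits whose delay laws are integer constants.

\begin{definition}[Faults and runs]
A \emph{fault pattern} assigns a Boolean signal $e_v$ to every wire $v$. Its \emph{rate} is the supremum of $|\{t\in[n,n+1):e_v(t)=1\}|$ over all wires $v$ and integers $n\geq0$. The \emph{run} on an input signal $x$ under this pattern assigns a signal to every wire so that
\[
v(t)=\hat v(t)\oplus e_v(t),
\]
where $\hat v(t)$ is the value supplied by $x$, by the gate, or by the delay element that drives $v$.
\end{definition}

The run exists and is unique, by induction over time intervals shorter than all delays. Conversely, given $x$, every assignment of signals to the wires is the run under exactly one fault pattern. Its faults are the instants at which the equations $v(t)=\hat v(t)$ fail. Faults cover inserted pulses, lost pulses and displaced edges.

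\section{Problem Statement}
\label{s:problem}

Fix an integer \emph{round length} $P\geq1$. Round $n\geq0$ is the interval $R_n=[nP,(n+1)P)$. The \emph{nominal input} for a word $w=w_0w_1\ldots\in\Sigma^\omega$ holds the letter $w_n$ throughout $R_n$. It has one further bit, the \emph{clock}, which is $1$ exactly in the first time unit of each round. The clock wire is subject to faults like any other.

Given a behavior $F$, a word $w$ and a fault pattern, let $o$ be the output of the run on the nominal input for $w$. The \emph{error} and the \emph{fault duration} in round $n$ are
\begin{align*}
\err_n&=|\{t\in R_n:o(t)\neq F(w_0\ldots w_{n-1})\}|,\\
\varphi_n&=\textstyle\sum_v|\{t\in R_n:e_v(t)=1\}|.
\end{align*}

\begin{definition}[Robust implementation]
\label{d:robust}
A circuit \emph{implements $F$ robustly}, with round length $P$ and threshold $\eps>0$, if there is a constant $K$ such that for all $w$, all fault patterns of rate at most $\eps$ and all $n$,
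\[
\text{\rm(R1)}\quad \err_n<P/2,\qquad\qquad
\text{\rm(R2)}\quad \sum_{j\leq n}\err_j\leq K\sum_{j\leq n}\varphi_j .
\]
\end{definition}

By (R1), the correct letter can be read off in every round. For faults on the input wires, (R2) is the Lipschitz inequality of~\cite{HOS} for timed Manhattan distances, required between a nominal input and its perturbations of rate at most $\eps$. Example~\ref{ex:latch} shows that some such restriction is needed. We want to know which behaviors have robust implementations.

\section{Robustness of Circuits with Piecewise Linear Delays}
\label{s:linear}

We first color the time axis so that each color is sparse and a given finite set of affine maps almost preserves the colors.

\begin{lemma}
\label{l:color}
Let $A$ be a finite set of increasing affine maps, let $k,T\geq1$ be integers, and let $\zeta>0$. There is $\chi:\Reals\to\{1,\dots,k\}$, whose restriction to $\Realsp$ is a signal, such that
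\begin{enumerate}
\item[(i)] $|\{t\in[0,T):\chi(a(t))\neq\chi(t)\text{ for some }a\in A\}|\leq\zeta$, and
\item[(ii)] each color has measure at most $1/k+\zeta$ in each $[n,n+1)$, $n=0,\dots,T-1$.
\end{enumerate}
\end{lemma}

Up to time $T$, a circuit with piecewise linear delays thus acts almost like $k$ separate copies of itself, one for each color. The adversary can afford to overwrite the copies one after another.

\begin{theorem}
\label{t:forget}
Let all delay laws of a circuit be piecewise linear and bounded by an integer $D$, and let $0<\eps\leq1$. Suppose that the input signals $x$ and $x'$ agree from an integer time $t_0$ on. There is a fault pattern of rate at most $\eps$ under which the run on $x$ coincides, from time $t_0+D\lfloor1/\eps\rfloor$ on, with the fault-free run on $x'$.

Consequently, if the circuit satisfies {\rm(R1)} for $F$ with threshold $\eps$, then $F(u)$ depends only on the length of $u$ and its last $\lceil D/(\eps P)\rceil$ letters.
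\end{theorem}

\begin{remark}
The bound does not depend on the size of the circuit, and its order of magnitude is optimal. In the loop $o(t)=i(t)\vee o(t-D)$, which has three wires, on input $0$ the measure of $\{o=1\}$ per time unit grows by at most $3\eps$ every $D$ time units. So the adversary needs time $\Omega(D/\eps)$ to set this latch.
\end{remark}

The same coloring answers the question of Example~\ref{ex:latch} in the setting of~\cite{HOS}, where the hardware is perfect.

\begin{proposition}
\label{p:latch}
No circuit with piecewise linear delay laws implements the latch robustly, even if faults are confined to the data input.
\end{proposition}

\section{Error Correction by Time Warps}
\label{s:warps}

In this section we work with tracks and with an idealized set of operations on them. Sec.~\ref{s:main} realizes the operations in a circuit.

\medskip
\noindent{\bf Warps and local operators.}
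A \emph{warp} is a map $f:I\to I$ for which $I$ splits into finitely many intervals $[a,b)$, on each of which $f$ agrees with a $C^\infty$ function on $[a,b]$ with positive derivative. Warps are closed under composition, under addition modulo $1$, and under case distinction over finitely many half-open intervals. They include $\theta\mapsto\theta+\alpha$ and $\theta\mapsto m\theta$ modulo $1$, and $\theta\mapsto(\theta+l)/m$, for integers $0\leq l<m$. If $x$ is a track, so is $x\circ f$. Arguments of tracks are always reduced modulo $1$.

An operator $\Phi$ on tracks is \emph{local} if there are warps $f_1,\dots,f_p$, a fixed track $c$ and a function $G$ between finite sets such that
\[
\Phi(X)(\theta)=G\bigl(c(\theta),X(f_1(\theta)),\dots,X(f_p(\theta))\bigr).
\]
A composition of local operators is local.

\medskip
\noindent{\bf Walks.}
Call a function on $I$ \emph{piecewise continuous} if $I$ splits into finitely many half-open intervals on which it is uniformly continuous. A \emph{walk} is a Markov kernel that moves from $\theta$ to $f_l(\theta)$ with probability $p_l(\theta)$, for finitely many warps $f_l$ and piecewise continuous functions $p_l$. A composition of walks is a walk. Theorems~\ref{t:BY} and~\ref{t:cheeger} give walks that mix as well as we like.

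\begin{lemma}
\label{l:walk}
For every $\lambda>0$ there is a reversible walk $\Pi$ with $\|\Pi g\|_2\leq\lambda\|g\|_2$ for all $g\in L^2(I)$ of mean zero.
\end{lemma}

\noindent{\bf Additive samplers.}
Suppose that $x(\theta)\approx k\theta$ outside a small set $B$. We would like to recompute $x(\theta)$ as $x(\theta+v)-x(v)$, where $v$ is one step of $\Pi$ from $\theta$. The query $v$ rarely falls into $B$. But expansion says nothing about the query $\theta+v$, which might stay in $B$ whenever $\theta\in B$. We overcome this by using many summands.

\begin{lemma}[Additive sampler]
\label{l:sampler}
For every $\gamma\in(0,1]$ there are integers $r\geq2$ and $N\geq1$, a number $\delta>0$, and warps $f_{j,i}$ $(1\leq j\leq N$, $1\leq i\leq r)$ with the following properties.
\begin{enumerate}
\item[(a)] $f_{j,1}(\theta)-\sum_{i=2}^r f_{j,i}(\theta)\equiv\theta\pmod 1$ for all $j$ and $\theta$.
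\item[(b)] For measurable $B\subseteq I$, let $H(B)$ be the set of $\theta$ such that at least $N/2$ of the tuples $(f_{j,1}(\theta),\dots,f_{j,r}(\theta))$ have an entry in $B$. If $|B|\leq\delta$, then $|H(B)|\leq\gamma|B|$.
\end{enumerate}
\end{lemma}

We make $\theta$ the first member of an exchangeable random tuple $(v_1,\dots,v_r)$ whose members are pairwise almost independent. The queries are $v_2,\dots,v_r$ and the sum $v_1+\dots+v_r$. The sum is symmetric, so an event about it is equally correlated with each of the $r$ members. As these are almost independent, each correlation is $O(1/\sqrt r)$. Apart from symmetry, all we need to know about the sum is a bound on its density.

\medskip
\noindent{\bf Restoring a sawtooth.}
Let $\Torus_M$ be the set of multiples of $1/M$ in $\Torus$. For a track $x:I\to\Torus_M$, an integer $k$ and $c\in\{1,2\}$, put
\[
E_c(x,k)=\{\theta\in I:\|x(\theta)-k\theta\|>c/M\}.
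\]
The next operator shrinks the set of gross errors and also halves the rounding tolerance. It does not depend on $k$.

\begin{lemma}
\label{l:restore}
Let $\gamma,r,\delta$ be as in Lemma~\ref{l:sampler} and let $M\geq2(12r)^2$. There is a local operator $\Res$ on tracks over $\Torus_M$ such that, for all $x$ and all integers $k$,
\[
|E_2(x,k)|\leq\delta\quad\Longrightarrow\quad|E_1(\Res(x),k)|\leq2\gamma\,|E_2(x,k)| .
\]
\end{lemma}

\noindent{\bf Computing on sawteeth.}
We represent a configuration $C=(q,k_1,\dots,k_s)$ of a stack machine by a track $X=(x_0,x_1,\dots,x_s)$ over $Q\times\Torus_M^s$. The \emph{damage} of the representation is
\[
\Delta(X,C)=|\{\theta:x_0(\theta)\neq q\}|+\sum_{i=1}^s|E_1(x_i,k_i)| .
\]
The stack operations are local. A push replays the sawtooth $b$ times at $b$-fold speed, and a pop stretches its first $b$-th part; each then adjusts for one digit. The top digit shows in the difference $x_i(\theta+1/b)-x_i(\theta)$. Following these operations by restoration gives a step that reduces the damage.

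\begin{lemma}
\label{l:step}
For every stack machine there are a power of two $M$, a number $\delta_0>0$ and local operators $\Phi_\sigma$, $\sigma\in\Sigma$, with the following property. If the machine moves from $C$ to $C'$ on the letter $\sigma$, and $\Delta(X,C)\leq\delta_0$, then $\Delta(\Phi_\sigma(X),C')\leq\frac12\Delta(X,C)$.
\end{lemma}

\section{Robustness of Circuits with One Modulated Delay}
\label{s:main}

\noindent{\bf From local operators to circuits.}
Each piece of a warp is a composition of finitely many maps close to the identity. A single delay element can apply all these maps, in different time units of a round. The clock routes the tracks to it.

We say that a circuit has \emph{bounded switching rate} if there is a bound on the number of value changes per time unit, over all wires and all fault-free runs on nominal inputs. We put $\varphi_{-1}=0$.

\begin{lemma}
\label{l:compile}
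Let $\Phi_\sigma$, $\sigma\in\Sigma$, be local operators on tracks over $\{0,1\}^\ell$, let $\out:\{0,1\}^\ell\to\Gamma$, and let $0<\eta\leq1/2$. There are a round length $P$, a constant $\Lambda$, and a circuit made of gates with at most two inputs, unit delays and one $\eta$-modulated delay of period $P$, with the following property. For every $w\in\Sigma^\omega$ and every fault pattern there are tracks $X_0\equiv0,X_1,X_2,\dots$ such that, for all $n$,
\begin{align}
\dtM\bigl(X_{n+1},\Phi_{w_n}(X_n)\bigr)&\leq\Lambda(\varphi_{n-1}+\varphi_n),\label{e:state}\\
|\{t\in R_n:o(t)\neq\out(X_n(t\bmod1))\}|&\leq\Lambda(\varphi_{n-1}+\varphi_n).\label{e:output}
\end{align}
If only finitely many tracks are reachable from $X_0$ by the operators $\Phi_\sigma$, the circuit has bounded switching rate.
\end{lemma}

\noindent{\bf The threshold theorem.}
Combining Lemmas~\ref{l:step} and~\ref{l:compile} gives the main result. The effect of each fault on the output decays exponentially, while the stored data do not decay.

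\begin{theorem}
\label{t:main}
Let $\mach$ be a stack machine and let $0<\eta\leq1/2$. There are a round length $P$, constants $\eps>0$ and $K$, and a circuit $\ckt$ made of gates with at most two inputs, unit delays and one $\eta$-modulated delay of period $P$, such that $\ckt$ implements $F_\mach$ robustly with threshold $\eps$. Moreover, for every $w\in\Sigma^\omega$, every fault pattern of rate at most $\eps$ and every $n$,
\begin{equation}
\label{e:decay}
\err_n\leq K\sum_{j\leq n}2^{j-n}\varphi_j .
\end{equation}
\end{theorem}

\begin{proof}
Add unreachable states so that $\#Q$ is a power of two, and apply Lemma~\ref{l:step}. Identify $Q\times\Torus_M^s$ with $\{0,1\}^\ell$ so that the zero vector stands for the initial state together with $0\in\Torus_M^s$. Let $\out$ return the output of the state component. Let $\ckt$ be the circuit of Lemma~\ref{l:compile}, and let $W$ be its number of wires. Under a fault pattern of rate at most $\eps$ we have $\varphi_n\leq WP\eps$.

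Let $C_n$ be the configuration of $\mach$ after $w_0\ldots w_{n-1}$, and let $\Delta_n=\Delta(X_n,C_n)$. Then $\Delta_0=0$. Changing a track on a set of measure $\mu$ changes its damage by at most $(s+1)\mu$. Hence Lemma~\ref{l:step} and~\eqref{e:state} give
\[
\Delta_n\leq\delta_0\quad\Longrightarrow\quad
\Delta_{n+1}\leq\tfrac12\Delta_n+(s+1)\Lambda(\varphi_{n-1}+\varphi_n).
\]
Choose $\eps$ with $4(s+1)\Lambda WP\eps\leq\delta_0$. By induction, $\Delta_n\leq\delta_0$ for all $n$, and so
\[
\Delta_n\leq(s+1)\Lambda\sum_{j<n}2^{j+1-n}(\varphi_{j-1}+\varphi_j)\leq6(s+1)\Lambda\sum_{j<n}2^{j-n}\varphi_j .
\]
By~\eqref{e:output}, $\err_n\leq P\Delta_n+\Lambda(\varphi_{n-1}+\varphi_n)$. This proves~\eqref{e:decay} with $K=6P(s+1)\Lambda+2\Lambda$. Summing~\eqref{e:decay} gives (R2) with constant $2K$. It also gives $\err_n\leq2KWP\eps$, so (R1) holds if in addition $\eps<1/(4KW)$.
\qed
\end{proof}

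\begin{corollary}
\label{c:undec}
There are a fixed circuit as in Theorem~\ref{t:main} and a fixed $\eps>0$ such that, for each $e\geq0$, one of the following holds on the input $1^e0^\omega$, and it is undecidable which.
\begin{enumerate}
\item Under every fault pattern of rate at most $\eps$, the output is $0$ for more than half of every round.
\item Under every such pattern, the output is $1$ for more than half of every sufficiently late round.
\end{enumerate}
\end{corollary}

\begin{proof}
Take a machine that reads $1^e0$, simulates the $e$-th Turing machine on the empty tape, and outputs $1$ once that machine has halted.
\qed
\end{proof}

\noindent{\bf Bounded switching rate.}
The frequency of a sawtooth is exponential in the height of the stack that it represents. Some growth is unavoidable. The ``only if'' part of the next theorem is the compactness argument of~\cite{Casey,MO}, applied to the contents of the delay elements.

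\begin{theorem}
\label{t:finite}
A behavior has a robust implementation with bounded switching rate, in which the round length is a period of every delay law, if and only if it is finite-state. In that case unit delays and one $\eta$-modulated delay suffice, for any $\eta>0$.
\end{theorem}

\begin{remark}
The delay law in Theorems~\ref{t:main} and~\ref{t:finite} must be followed exactly, except during the small part of each time unit that counts as faulty. No construction can avoid this. Every delay law is a uniform limit of its piecewise linear interpolations, and Theorem~\ref{t:forget} applies to those. So gates and pure delays cannot keep a bit against both glitches and arbitrary small uncertainty in the delay laws. We have not estimated the threshold $\eps$. We do not know whether a sinusoidal modulation suffices, or whether the switching rate can be polynomial in the space used by the machine.
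\end{remark}

\appendix

\section{Proofs from Section~\ref{s:linear}}

\begin{proof}[of Lemma~\ref{l:color}]
We may assume that $A$ is nonempty. Let $\zeta'=\zeta/(4T\cdot\#A)$, and take $E$ from Theorem~\ref{t:folner} for $A$ and $\zeta'$. For an integer $m$, split $\Reals$ into the cells $[l/m,(l+1)/m)$. Give each cell a uniform rank in $[0,1]$ and a uniform color in $\{1,\dots,k\}$, all independent. Among the cells that contain a point $g(t)$ with $g\in E$, take the one of least rank, and let $\chi(t)$ be its color. Almost surely the ranks are distinct, and then $\chi$ restricts to a signal.

Fix $a\in A$. Distinct affine maps agree at no more than one point. So for all but finitely many $t$, the points $g(t)$ with $g\in E\cup Ea$ are distinct, and they lie in distinct cells once $m$ is large. In that case $\chi(a(t))=\chi(t)$ unless the least rank among these cells belongs to an element of $Ea\,\triangle\,E$. This has probability at most $\zeta'$. By bounded convergence, the expected measure of the set in (i) is at most $\zeta/2$ for large $m$. Hence (i) holds with probability at least $1/2$.

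The measure of a given color in a given unit interval has mean $1/k$. For almost every pair $(t,t')$, the sets $\{g(t):g\in E\}$ and $\{g(t'):g\in E\}$ are disjoint. For large $m$ they then meet different cells, so $\chi(t)$ and $\chi(t')$ are independent. The variance of the measure is the integral over $(t,t')$ of the covariance of the two color indicators, so it tends to $0$. By Chebyshev's inequality, the probability of (ii) tends to $1$. For large $m$, both properties hold with positive probability.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:forget}]
Let $k=\lfloor1/\eps\rfloor+1$ and $\tau_i=t_0+(i-1)D$ for $1\leq i\leq k+1$. Let $\rho$ and $\rho'$ be the fault-free runs on $x$ and $x'$. For $i\leq k$, let $\rho_i$ equal $\rho$ before time $\tau_i$ and $\rho'$ from then on. With input $x$, the assignment $\rho_i$ satisfies the equations of all input and gate wires. It satisfies the delay equations outside $[\tau_i,\tau_{i+1})$.

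Let $T=\tau_{k+1}$. Let $A$ consist of the affine pieces, on $[0,T)$, of the maps $t\mapsto t-d(t)$ of all delay elements. Apply Lemma~\ref{l:color} with $\zeta=(\eps-1/k)/2$, and put
\[
\rho^*(t)=\rho_{\chi(t)}(t).
\]
Then $\rho^*=\rho'$ from time $\tau_k=t_0+D\lfloor1/\eps\rfloor$ on. The input and gate equations hold in $\rho^*$, since each refers to a single instant. The delay equations hold for $t\geq T$, since then $t-d(t)\geq\tau_k$. For $t<T$, a delay equation can fail only if $\chi(t-d(t))\neq\chi(t)$, or if $t\in[\tau_i,\tau_{i+1})$ for $i=\chi(t)$. An interval $[n,n+1)$ meets at most one of the intervals $[\tau_i,\tau_{i+1})$. So the failures in it have measure at most $\zeta+(1/k+\zeta)=\eps$. Thus $\rho^*$ is the run on $x$ under a fault pattern of rate at most $\eps$.

For the consequence, let $m=\lceil D/(\eps P)\rceil$, and let $u,u'$ have the same length $n\geq m$ and the same last $m$ letters. Extend both by the same infinite word and take $t_0=(n-m)P$. We obtain two runs with the same output in round $n$. By (R1), this output equals $F(u)$ on more than half of $R_n$, and $F(u')$ on more than half of $R_n$. Hence $F(u)=F(u')$.
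\qed
\end{proof}

\begin{proof}[of Proposition~\ref{p:latch}]
Suppose that such a circuit exists, with threshold $\eps$ and round length $P$. Take an integer $k>1/\eps$ and let $T=(k+1)P$. Unroll the circuit equations backwards from a time $t<T$. Each path passes through a bounded number of delay elements before it reaches an input or a negative time. Hence there is a finite set $A$ of increasing affine maps such that, without internal faults, the output at any $t<T$ depends only on $t$ and the input values at the nonnegative times $a(t)$, $a\in A$. Take $\chi$ from Lemma~\ref{l:color}, with $\zeta=\min(\eps-1/k,1/4)$.

For $1\leq i\leq k$, let $x_i$ be the nominal input for $0^{i-1}10^\omega$. By (R2), the fault-free output on $x_i$ is $1$ throughout $R_k$. Put $x(t)=x_{\chi(t)}(t)$. By (i), the output on $x$ is $1$ on all of $R_k$ except a set of measure at most $\zeta$. On the other hand, $x$ differs from the nominal input for $0^\omega$ only on the data wire, at the times $t\in R_{i-1}$ with $\chi(t)=i$. By (ii), this is a fault pattern of rate at most $\eps$. The correct output for $0^\omega$ is $0$, so $\err_k\geq P-1/4$. This contradicts (R1).
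\qed
\end{proof}

\section{Proofs from Section~\ref{s:warps}}

\begin{proof}[of Lemma~\ref{l:walk}]
Take $S$ and $\kappa$ from Theorem~\ref{t:BY}. For $g\in S$, the set $[0,1]\cap g^{-1}([0,1])$ consists of at most two closed intervals, on which $g$ is smooth with positive derivative. Discard degenerate intervals and right endpoints. We obtain increasing bijections $\psi_1,\dots,\psi_n$ between half-open subintervals of $I$. Let $\Psi$ be the list of these $n$ maps and their $n$ inverses. Let $c\in(0,1]$ be a lower bound on all their derivatives.

Define a walk $\Pi_0$ by the Metropolis rule. For each $\psi\in\Psi$ whose domain contains $\theta$, move from $\theta$ to $\psi(\theta)$ with probability $\min(1,\psi'(\theta))/(4n)$. With the remaining probability, stay at $\theta$. (To make $\psi$ a warp, extend it by the identity, with probability $0$.) Under the substitution $y=\psi(\theta)$,
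\[
\min(1,\psi'(\theta))\,d\theta=\min\bigl((\psi^{-1})'(y),1\bigr)\,dy .
\]
So the moves along $\psi$ and $\psi^{-1}$ are reversals of each other, and $\Pi_0$ is reversible.

If $|A|\leq1/2$, then $|\psi_i(A)\setminus A|\geq\kappa|A|/n$ for some $i$. Therefore
\[
\Pr[\theta\in A,\ \theta'\notin A]\geq h|A|,\qquad h=c\kappa/(4n^2).
\]
By reversibility the left side is the same for $A$ and its complement, so Theorem~\ref{t:cheeger} applies. The walk stays put with probability at least $1/2$, so $\Pi_0$ is positive semidefinite. Its norm on functions of mean zero is thus at most $1-h^2/8$. Let $\Pi$ be a sufficiently high power of $\Pi_0$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:sampler}]
Fix an integer $r\geq256/\gamma$, let $\delta=1/(8r^3)$, and take $\Pi$ from Lemma~\ref{l:walk} with $\lambda=1/r$.

\smallskip
\noindent\textbf{Step 1: an exchangeable tuple.}
Let $z$ be uniform in $I$. Given $z$, let $u_1,\dots,u_r$ be independent steps of $\Pi$ from $z$. The tuple $(u_1,\dots,u_r)$ is exchangeable and each $u_i$ is uniform. For $i\neq i'$ and measurable sets $A,A'$,
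\begin{equation}
\label{e:pair}
\Pr[u_i\in A,\ u_{i'}\in A']=\langle\Pi\mathbf 1_A,\Pi\mathbf 1_{A'}\rangle
\leq|A||A'|+r^{-2}\sqrt{|A||A'|},
\end{equation}
as one sees by splitting each indicator into its mean and a function of mean zero.

By reversibility, we get the same law by drawing $u_1$ uniformly, then $z$ as a step from $u_1$, and then $u_2,\dots,u_r$ as steps from $z$. So, given $u_1$, the tuple is obtained by evaluating at $u_1$ one of finitely many tuples of warps, chosen with piecewise continuous probabilities. In particular, $\bar u=(u_1+\dots+u_r)\bmod1$ is one step of a walk from the uniform point $u_1$. It has a density $\varrho$ that is a finite sum of terms $(p/f')\circ f^{-1}$, each supported on an interval. Here $f$ is a smooth piece of a warp and $p$ is its probability. Thus $\varrho$ is bounded and has finitely many discontinuities.

\smallskip
\noindent\textbf{Step 2: flattening the sum.}
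For an integer $m\geq1$, let $v_i=mu_i\bmod1$ and $\bar v=(v_1+\dots+v_r)\bmod1$. Then $\bar v=m\bar u\bmod1$ has the density
\[
y\mapsto\frac1m\sum_{l=0}^{m-1}\varrho\Bigl(\frac{y+l}{m}\Bigr).
\]
For each $y$, this is a Riemann sum of mesh $1/m$ for $\int\varrho=1$. Fix $m$ so large that the density is at most $2$ everywhere.

Multiplication by $m$ modulo $1$ preserves measure. So the $v_i$ are again uniform and exchangeable, and they satisfy~\eqref{e:pair}. Given $v_1=\theta$, the point $u_1$ is uniform among the $m$ points $(\theta+l)/m$. Hence there are finitely many tuples of warps $\mathbf g_\nu=(g_{\nu,1},\dots,g_{\nu,r})$ and piecewise continuous functions $p_\nu$ such that, given $v_1=\theta$,
\[
(\bar v,v_2,\dots,v_r)=\mathbf g_\nu(\theta)\quad\text{with probability }p_\nu(\theta).
\]
By construction $g_{\nu,1}(\theta)\equiv\theta+\sum_{i\geq2}g_{\nu,i}(\theta)$ for all $\theta$. So each $\mathbf g_\nu$ satisfies the identity in (a).

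\smallskip
\noindent\textbf{Step 3: the queries avoid small sets.}
Let $\beta=|B|\leq\delta$. Let $\pi(\theta)$ be the sum of the $p_\nu(\theta)$ for which $\mathbf g_\nu(\theta)$ has an entry in $B$. Put $U=\{\theta:\pi(\theta)\geq1/4\}$ and $\alpha=|U|$. We claim that $\alpha\leq\gamma\beta$.

First, $\int\pi\leq2\beta+(r-1)\beta\leq2r\beta$. So $\alpha\leq8r\beta\leq r^{-2}$, and also $\sqrt{\alpha\beta}\leq r^{-2}$. By the union bound,
\begin{equation}
\label{e:union}
\frac\alpha4\leq\int_U\pi\leq\Pr[v_1\in U,\ \bar v\in B]+\sum_{i=2}^r\Pr[v_1\in U,\ v_i\in B].
\end{equation}
By~\eqref{e:pair}, the sum over $i$ is at most $r(\alpha\beta+r^{-2}\sqrt{\alpha\beta})\leq(2/r)\sqrt{\alpha\beta}$.

For the first term, let $Y=\frac1r\sum_{i=1}^r\mathbf 1_U(v_i)$. Expanding the square and using~\eqref{e:pair},
\[
\Ex[Y^2]\leq\frac\alpha r+\alpha^2+\frac{\alpha}{r^2}\leq\frac{3\alpha}{r}.
\]
The tuple is exchangeable and $\bar v$ is a symmetric function of it. So $\Pr[v_i\in U,\ \bar v\in B]$ does not depend on $i$. By the Cauchy--Schwarz inequality and Step~2,
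\[
\Pr[v_1\in U,\ \bar v\in B]=\Ex[Y\,\mathbf 1_B(\bar v)]\leq\sqrt{\frac{3\alpha}{r}\cdot2\beta}.
\]
Now~\eqref{e:union} gives $\alpha/4\leq(\sqrt{6/r}+2/r)\sqrt{\alpha\beta}\leq4\sqrt{\alpha\beta/r}$. Hence $\alpha\leq256\beta/r\leq\gamma\beta$.

\smallskip
\noindent\textbf{Step 4: equal weights.}
The $p_\nu$ are piecewise continuous. So there are an integer $N$ and a partition of $I$ into finitely many half-open intervals $J$ with the following property. On each $J$, the vector $(p_\nu(\theta))_\nu$ stays within $\ell^1$-distance $1/4$ of a probability vector $(n_{J,\nu}/N)_\nu$ with integer $n_{J,\nu}$. On $J$, let the $N$ tuples $(f_{j,1},\dots,f_{j,r})$ list each $\mathbf g_\nu$ exactly $n_{J,\nu}$ times. The $f_{j,i}$ are warps, they do not depend on $B$, and they satisfy (a). For $\theta\notin U$, the fraction of tuples with an entry in $B$ is at most $\pi(\theta)+1/4<1/2$. Thus $H(B)\subseteq U$, which proves (b).
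\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:restore}]
Let $L=12r$. Define $N$ estimates
\[
y_j(\theta)=x(f_{j,1}(\theta))-\sum_{i=2}^r x(f_{j,i}(\theta))\ \in\Torus_M .
\]
Let $y(\theta)$ be the first estimate that is within $4r/M$ of more than $N/2$ of the estimates, or $0$ if there is none. Among the $L$ solutions $\xi\in\Torus$ of $L\xi=y(L\theta)$, take the one nearest to $y(\theta)$. Let $\Res(x)(\theta)$ be the element of $\Torus_M$ nearest to this solution. Ties are broken by a fixed rule. The operator $\Res$ is local.

Let $B=E_2(x,k)$ and $\theta\notin H(B)$. More than $N/2$ of the tuples avoid $B$. Since $k$ is an integer, property (a) shows that each of them gives an estimate within $2r/M$ of $k\theta$. Call these estimates good. Every good estimate qualifies in the definition of $y(\theta)$. Every qualifying estimate is within $4r/M$ of a good one, because two majorities intersect. Therefore
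\begin{equation}
\label{e:coarse}
\|y(\theta)-k\theta\|\leq6r/M\qquad\text{for all }\theta\notin H(B).
\end{equation}

Suppose that neither $\theta$ nor $L\theta\bmod1$ lies in $H(B)$. If $|B|\leq\delta$, this excludes a set of measure at most $2\gamma|B|$. By~\eqref{e:coarse}, $y(L\theta)\equiv Lk\theta+\zeta$ for a real $\zeta$ of absolute value at most $6r/M$. So $\xi^*=k\theta+\zeta/L$ is one of the $L$ solutions, and $\|\xi^*-k\theta\|\leq1/(2M)$. Using~\eqref{e:coarse} again and $M\geq2L^2$,
\[
\|\xi^*-y(\theta)\|\leq\frac{L+1}{2M}<\frac1{2L}.
\]
The solutions are spaced $1/L$ apart, so $\xi^*$ is the one chosen. Rounding moves it by at most $1/(2M)$. Hence $\|\Res(x)(\theta)-k\theta\|\leq1/M$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:step}]
Apply Lemma~\ref{l:sampler} with $\gamma=1/(2(2s+1)(b+3))$, and let $\delta_0=\delta/(b+3)$. Let $M$ be a power of two with $M\geq2(12r)^2$ and $M>4b$. For real $y$, write $[y]=\lfloor My\rfloor/M$, viewed in $\Torus_M$. The operator $\Phi_\sigma$ has two stages.

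\smallskip
\noindent\textbf{Transition.}
For $1\leq i\leq s$, let $a_i(\theta)$ be the least digit $a\in\{0,\dots,b-1\}$ that minimizes $\|x_i(\theta+1/b)-x_i(\theta)-a/b\|$. Apply the transition function of the machine to the state $x_0(\theta)$, the letter $\sigma$ and the digits $a_i(\theta)$. It returns a state $\tilde x_0(\theta)$ and an operation for each stack. Put
\[
\tilde x_i(\theta)=
\begin{cases}
x_i(b\theta)+[a\theta]&\text{for push }a,\\
x_i(\theta/b)-[a_i(\theta)\,\theta/b]&\text{for pop},\\
x_i(\theta)&\text{for skip}.
\end{cases}
\]
The maps $\theta\mapsto[a\theta]$ and $\theta\mapsto[a\theta/b]$, for $0\leq a<b$, are finitely many fixed tracks. So this stage is local.

Let $C=(q,k_1,\dots,k_s)$ and $C'=(q',k_1',\dots,k_s')$. Let $U$ be the set of $\theta$ such that $x_0(\theta)\neq q$, or one of the points $\theta$, $\theta+1/b$, $b\theta$, $\theta/b$ lies in some $E_1(x_i,k_i)$. The first three maps preserve measure, and preimages under the fourth are at most $b$ times larger. Hence $|U|\leq(b+3)\Delta(X,C)\leq\delta$.

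Let $\theta\notin U$. Then $x_i(\theta+1/b)-x_i(\theta)$ is within $2/M<1/(2b)$ of $k_i/b$, so $a_i(\theta)=k_i\bmod b$. Thus the transition chosen at $\theta$ is the true one, and $\tilde x_0(\theta)=q'$. We have
\[
k_i\cdot(b\theta\bmod1)+a\theta\equiv(bk_i+a)\theta,\qquad
k_i\frac\theta b-(k_i\bmod b)\frac\theta b=\Bigl\lfloor\frac{k_i}{b}\Bigr\rfloor\theta .
\]
The value of $x_i$ and the rounding each contribute an error of at most $1/M$. So $\|\tilde x_i(\theta)-k_i'\theta\|\leq2/M$, that is, $E_2(\tilde x_i,k_i')\subseteq U$.

\smallskip
\noindent\textbf{Restoration.}
For $i\geq1$, replace $\tilde x_i$ by $\Res(\tilde x_i)$. By Lemma~\ref{l:restore}, each stack then contributes at most $2\gamma|U|$ to the damage. Replace $\tilde x_0(\theta)$ by a most frequent value among the $\tilde x_0(f_{j,1}(\theta))$, $1\leq j\leq N$, chosen by a fixed rule. This value is $q'$ outside $H(U)$, which has measure at most $\gamma|U|$. Altogether,
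\[
\Delta(\Phi_\sigma(X),C')\leq(2s+1)\gamma|U|\leq\tfrac12\Delta(X,C).
\]
\qed
\end{proof}

\section{Proofs from Section~\ref{s:main}}

\begin{proof}[of Lemma~\ref{l:compile}]
\textbf{Step 1: a straight-line program.}
Let $\mathcal G$ be the group of increasing $C^\infty$ diffeomorphisms of $\Reals$ that are the identity outside $[-1/2,3/2]$. Call $h\in\mathcal G$ \emph{small} if $|h(\theta)-\theta|\leq\eta$ and $|h'(\theta)-1|\leq\eta$ for all $\theta$. For $g\in\mathcal G$ and a Boolean track $x$, define the track $V_gx$ by
\[
(V_gx)(\theta)=\begin{cases}x(g(\theta))&\text{if }g(\theta)\in I,\\0&\text{otherwise.}\end{cases}
\]

Every $V_g$ is a composition of operators $V_h$ with small $h$. To see this, put $g_j=\mathrm{id}+\frac jm(g-\mathrm{id})$ for $0\leq j\leq m$, and $h_j=g_j\circ g_{j-1}^{-1}$. The derivatives of the $g_j$ are at least $\min(1,\min g')>0$, so $g_j,h_j\in\mathcal G$. As $h_j-\mathrm{id}=\frac1m(g-\mathrm{id})\circ g_{j-1}^{-1}$, all $h_j$ are small when $m$ is large. For $\theta\in I$, the value $(V_{h_1}\cdots V_{h_m}x)(\theta)$ is $x(g(\theta))$ if all the points $g_j(\theta)$ lie in $I$, and $0$ otherwise. Since $I$ is convex, they all lie in $I$ iff $g(\theta)$ does. So $V_g=V_{h_1}\cdots V_{h_m}$.

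The indicator of an interval $[a,b)\subseteq I$ is $V_g1$, for any $g\in\mathcal G$ with $g(a)=0$ and $g(b)=1$. A smooth piece of a warp, defined on $[a,b]$, extends to an element of $\mathcal G$. Indeed, extend its derivative to a positive smooth function that is $1$ outside $[-1/2,3/2]$ and has the required integrals over $[-1/2,a]$ and $[b,3/2]$. So for a warp $f$, the track $x\circ f$ is a finite disjunction of tracks $\mathbf 1_{[a,b)}\wedge V_gx$.

It follows that one straight-line program computes the bits of $\Phi_\sigma(X)$ from the bits of $X$ and $\sigma$. Each of its instructions $j=1,\dots,J$ produces a Boolean track. It is either a pointwise Boolean operation with at most two operands, or a \emph{warp instruction} $V_{h_j}$ with a small $h_j$. The operands are bits of $X$, bits of $\sigma$ viewed as constant tracks, or results of earlier instructions. We may assume that each bit of $\Phi_\sigma(X)$ is the result of an instruction.

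\smallskip
\noindent\textbf{Step 2: the circuit.}
Let $P=3J+2$. \emph{Slot} $i$ of round $n$ is $[nP+i,nP+i+1)$, so slot $-1$ is the last slot of the previous round. A wire carries one track in each slot. For $0\leq i<P$, let $\clk_i$ be the clock passed through $i$ unit delays. Without faults, it is the indicator of slot $i$ of every round. We \emph{bring} a track from one slot to a later one by a chain of unit delays. All chains below have length at most $P$.

A bundle $z$ of $\ell$ wires supplies $X$ in slot $-1$. The data inputs supply $\sigma$ in every slot. The result of instruction $j$ appears on a wire $v_j$ in slot $3j$, as follows.
\begin{itemize}
\item For a Boolean instruction, bring the operands to slot $3j$ and apply the gate. Let $v_j$ be the conjunction of the result with $\clk_{3j}$.
\item For a warp instruction, bring the operand to slot $3j-1$ and take its conjunction with $\clk_{3j-1}$. Let $u$ be the disjunction of these wires over all warp instructions. The modulated element reads $u$ and drives a wire $u'$. Let $v_j=u'\wedge\clk_{3j}$.
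\end{itemize}
The law of the modulated element is
\[
d(nP+3j+\theta)=1+\theta-h_j(\theta)
\]
for every $n$, every warp instruction $j$ and $-1\leq\theta<2$. Elsewhere $d=1$. These ranges are disjoint, and $h_j$ is the identity near their ends. So $d$ is $\eta$-modulated with period $P$. At time $nP+3j+\theta$ with $\theta\in I$, the element reads $u$ at time $nP+3j-1+h_j(\theta)$, which lies in slot $3j-2$, $3j-1$ or $3j$. Without faults, $u$ carries the operand in the middle one of these slots and is $0$ in the other two. Hence, in slot $3j$, the wire $u'$ carries $V_{h_j}$ applied to the operand.

To drive $z$, bring the $\ell$ final results to slot $P-1$ and take their conjunctions with $\clk_{P-1}$. The output of the circuit is $\out(Z(t))$, where, bitwise,
\[
Z(t)=\bigvee_{i=0}^{P-1}\bigl(\clk_i(t)\wedge z(t-i-1)\bigr).
\]
The disjunctions and the function $\out$ are built from gates with at most two inputs. Every cycle contains a delay element.

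\smallskip
\noindent\textbf{Step 3: faults.}
Fix $w$ and a fault pattern. Let $X_n$ be the track that $z$ actually carries in slot $-1$ of round $n$. In particular, $X_0\equiv0$. Fix $n$. Say that an equality holds \emph{nearly} if it fails on a set of measure $O(\varphi_{n-1}+\varphi_n)$, with a constant that depends only on the circuit.

On $R_n$, each input wire nearly has its nominal value, and each gate nearly satisfies its equation. The end of each chain nearly equals the shifted start of the chain, because only faults in $R_{n-1}\cup R_n$ intervene. In particular, each $\clk_i$ is nearly the indicator of slot $i$.

We claim that in slot $3j$, the wire $v_j$ nearly carries the result of instruction $j$ in the exact execution of the program on $(X_n,w_n)$. We use induction on $j$. For a Boolean instruction, the claim follows from the facts just listed. For a warp instruction, the same facts show that $u$ is nearly the exact operand in slot $3j-1$, and nearly $0$ in slots $3j-2$ and $3j$. (The contributions of the other warp instructions are masked by their clocks.) The map $t\mapsto t-d(t)$ has derivative at least $1/2$, so taking preimages at most doubles the measure of the exceptional set. The faults on $u'$ add at most $\varphi_n$. This proves the claim.

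The program has finitely many instructions, so $X_{n+1}$ nearly equals $\Phi_{w_n}(X_n)$. Likewise, $Z$ nearly carries $X_n$ in each slot of round $n$. This gives~\eqref{e:state} and~\eqref{e:output}.

\smallskip
\noindent\textbf{Step 4: switching rate.}
Without faults, $X_{n+1}=\Phi_{w_n}(X_n)$, and the wires $v_j$ and $z$ are $0$ outside their own slots. On $R_n$, they and the inputs are therefore determined by $(X_n,w_n)$, up to the shift by $nP$. Every other wire is obtained from these by an acyclic network of gates and delay elements. If only finitely many tracks $X_n$ occur, the number of value changes per time unit is thus bounded on every wire.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:finite}]
\textbf{If.}
Apply Theorem~\ref{t:main} to a machine with $s=0$. By Lemma~\ref{l:step}, every track reachable from $X_0$ has damage $0$, so it is constant. By Lemma~\ref{l:compile}, the circuit has bounded switching rate.

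\smallskip
\noindent\textbf{Only if.}
Let $\eps$ be the threshold and $D$ an integer bound on the delays. Let $L$ be a Lipschitz constant for the inverses of all the maps $t\mapsto t-d(t)$. For $u\in\Sigma^n$, the fault-free run $\rho$ before time $nP$ is determined by $u$. Its \emph{snapshot} is the function $\tau\mapsto\rho(nP+\tau)$ on $[-D,0)$, where all wires are $0$ at negative times. Snapshots have a bounded number of value changes. Rounding the change points to a fine grid sorts them into finitely many classes, such that two snapshots in one class differ on a set of measure at most $\eps/L$.

Let $u\in\Sigma^n$ and $u'\in\Sigma^{n'}$ have snapshots in the same class, and let $w\in\Sigma^\omega$. Let $\rho$ and $\rho'$ be the fault-free runs for $uw$ and $u'w$. Define $\rho^*(t)=\rho(t)$ for $t<nP$, and $\rho^*(nP+\tau)=\rho'(n'P+\tau)$ for $\tau\geq0$. With the nominal input for $uw$, the input and gate equations hold in $\rho^*$. The delay laws have period $P$. So a delay equation can fail only at a time $nP+\tau$, $\tau\geq0$, such that $\tau-d(\tau)<0$ and the snapshots differ at $\tau-d(\tau)$. For each wire, these times have measure at most $\eps$.

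Thus $\rho^*$ is a run for $uw$ under a fault pattern of rate at most $\eps$. Applying (R1) to $\rho^*$ and $\rho'$ gives $F(uv)=F(u'v)$ for every prefix $v$ of $w$. Since $w$ was arbitrary, there are only finitely many functions $v\mapsto F(uv)$. They form the states of a machine without stacks whose behavior is $F$.
\qed
\end{proof}

\end{document}
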